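# Slew-Limited Execution-Time Certificate: Exact Analog Convex Optimization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-time-stable ordinary differential equation (ODE) can be made to settle arbitrarily fast by raising its gain. A physical integrator, however, has a finite range and a finite slew rate. This article shows that a data-independent execution-time certificate survives both limits, and determines it up to a logarithmic factor. We construct an autonomous, Hessian-free ODE with $O(n^2)$ states, each bounded by 1 and changing at rate at most 1. For every convex program on $[-1,1]^n$, it settles on an exact solution, or exposes infeasibility, by time $3n\ln(1+\sqrt n)$. No smoothness, strong convexity or constraint qualification is assumed. Any solver with the same slew rate and only local access to the problem needs time at least $n$. A simpler ODE, $\dot x=-w$, $\dot S=-ww^\top$, where $w$ is the unit vector along $S^2\nabla f(x)$, solves problems in a ball of radius $R$ by time $nR$. Its linear certificate persists, at accuracy $\varepsilon$, under disturbances of order $\varepsilon^2n^{-4/3}$. In contrast, the homogeneous Newton ODE has no slew-limited certificate even in two variables.

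## I. Introduction

Real-time control needs an optimizer whose running time is known before the data arrive. Wu, Adegbege, Song and Braatz [1] proposed to obtain such a certificate from an analog computer. They embed a convex nonlinear program (NLP) in a homogeneous complementarity problem and drive its residual to zero with a Newton-based ODE. The gain $k=\pi/(2T_p)$ gives settling time at most $T_p$, whatever the data. They note that slew rate, bandwidth and delay limit this in practice, and they leave disturbances to future work.

These limits change the mathematical question. Raising the gain traverses the same curve faster, so under a slew limit the execution time is governed by the *length* of the trajectory. Length is also the measure of time in the complexity theory of polynomial ODEs [2]. Is there a circuit of polynomial size that solves every convex program exactly, along a trajectory whose length is polynomial in the dimension and independent of the data?

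**Contributions.** This article answers the question affirmatively.

1. Two ODEs with bounded states and unit slew rate solve convex programs exactly, in time $nR$ on a ball and $3n\ln(1+\sqrt n)$ on the unit box (Theorem 1). The second bound is optimal up to the logarithm (Lemma 1).
2. For the NLP of [1], whose domain is unbounded, time $n$ suffices whenever the problem is infeasible or has a nonempty bounded optimal set (Corollary 1). The ODE of [1] admits no length bound on this class (Proposition 1).
3. Small disturbances leave the time linear in $n$ and independent of the accuracy (Theorem 2). In a clocked version, a fixed delay adds a term that is polylogarithmic in the accuracy (Theorem 3).

**Related work and method.** Fixed-time gradient flows [3], [4] rely on strong convexity, gradient dominance or exponential stability, and their certificates contain the corresponding constants. The normalized gradient flow [5] has unit speed, but the known dimension-only bounds on its length grow at least exponentially in $n$ [6], [7].

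The closest positive results concern nested convex body chasing [8]–[13]. In the unit ball, the Steiner point moves at most $n$ [11], and Chen, Liang and Wang [13] attain the optimal order $\sqrt n$. In the maximum norm the optimal ratio is $n$ [12]. These algorithms integrate optimizers or projections over the whole current body. When only gradients are available, that body is an ever-growing list of cuts, so they do not give a finite-dimensional ODE. The natural finite summary, the center of the minimum-volume enclosing ellipsoid, is not competitive [9].

Our method is a continuous version of the ellipsoid method [14], [15] with a different update. The classical update multiplies the cut by a parallel inequality, in order to reduce volume. We choose the second inequality from the *direction of motion*. The sum of the semi-axes then falls by exactly the distance travelled. Cai et al. [16] used this sum as a potential for a variable-metric method that stretches along the cut; their analysis bounds regret and squared step lengths, rather than length. To our knowledge, the ODEs below are the first finite-dimensional ones with a polynomial, data-independent certificate under range and slew limits.

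## II. Preliminaries: Slew-limited solvers

Write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $B$ be the Euclidean unit ball, $\Pi_D$ the projection onto $D$, and $S^\dagger$ the pseudoinverse of $S$.

An ODE has *unit slew rate* if each state changes at rate at most 1. As in [1], memoryless blocks such as multipliers, dividers and gradient evaluators are ideal. Section V relaxes this. The point $x(t)$ at which the problem is evaluated is the *probe*.

**Definition 1.** A *local solver* assigns to each convex $f:\mathbb R^n\to\mathbb R$ a nonempty set of Lipschitz probe curves $x:[0,\infty)\to\sqrt nB$ with $x(0)=0$ and $|\dot x|_\infty\le1$. If $x$ is a curve for $f$, and $\tilde f=f$ near $x([0,t])$, then some curve for $\tilde f$ must agree with $x$ on $[0,t]$.

The solver may use unlimited memory and derivatives of any order. The next lemma combines the hypercube adversary of [8] with a resisting oracle [14].

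**Lemma 1.** For every local solver and every $\eta\in(0,1)$, there is a piecewise-linear convex $f$ with unique minimizer $\sigma\in\{\pm1\}^n$, and a curve for $f$ such that
$$|x(t)-\sigma|_\infty\ge\eta\qquad\text{for all }t\le(1-\eta)n.$$
Hence no certificate for exact minimization on $[-1,1]^n$ is smaller than $n$.

*Proof.* Put $c=\eta/(2+\sqrt n)$, $t_k=k(1-\eta)$ and $f_k(x)=\max_{j\le k}c^j|x_j-\sigma_j|$. We construct signs and a curve for $f_k$ with $|x_j-\sigma_j|\ge\eta$ on $[t_{j-1},t_j]$ for each $j\le k$. For $k=1$, take $\sigma_1=1$ and any curve.

Given the curve for $f_k$, choose $\sigma_{k+1}$ with $\sigma_{k+1}x_{k+1}(t_k)\le0$. On $x([0,t_k])$ we have $f_k\ge c^k\eta>c^{k+1}(1+\sqrt n)$, so $f_{k+1}=f_k$ near this set. By locality, some curve for $f_{k+1}$ agrees with the old one until $t_k$. The slew limit gives $\sigma_{k+1}x_{k+1}\le1-\eta$ on $[t_k,t_{k+1}]$. Finally, take $f=f_n$. ∎

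By rescaling, unit Euclidean speed in a ball of radius $R$ requires time at least $\sqrt nR$.

## III. Preliminaries: Convex optimization to cut fields

Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and consider
$$\min_{x\in D} f(x)\quad\text{s.t.}\quad G(x):=\max_{i\le m}g_i(x)\le0. \tag{1}$$
The functions are continuous and convex, with a subgradient at every point of their domain.

**Definition 2.** Let $X^*\subset D$ be nonempty and closed. A map $a:\mathbb R^n\to\mathbb R^n$, not necessarily continuous, is a *cut field* for $X^*$ if

* (C1) $a(x)=x-\Pi_D(x)$ for $x\notin D$;
* (C2) $a(x)^\top(x-y)\ge0$ for all $x$ and all $y\in X^*$, with strict inequality when $x\notin X^*$.

**Lemma 2.** Let $X^*$ be the optimal set of (1) if (1) is feasible, and $\arg\min_DG$ otherwise. Define $a$ by (C1) outside $D$. In $D$, let $a(x)$ be a subgradient of $G$ if $G(x)>0$, and of $f$ otherwise. Then $a$ is a cut field for $X^*$.

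*Proof.* In the three cases, $a(x)^\top(x-y)$ is at least $\operatorname{dist}(x,D)^2$, $G(x)-G(y)$ and $f(x)-f(y)$, respectively. In each case this quantity is nonnegative, and it vanishes only if $x\in X^*$. ∎

## IV. Convex nonlinear programming to slew-limited ODE

### A. Ball flow and box flow

The state is a point $x$ and a symmetric matrix $S\succeq0$, which together represent the ellipsoid $x+SB$. Write $a=a(x)$. When $Sa=0$, both flows have zero velocity. Suppose now that $Sa\ne0$.

The **ball flow** is
$$\dot x=-w,\qquad \dot S=-ww^\top,\qquad w=\frac{S^2a}{|S^2a|}. \tag{2}$$
It is the case $p=v=w$ of
$$\dot x=-p,\qquad S\dot S+\dot SS=-(pv^\top S+Svp^\top). \tag{3}$$
Here $p$ and $v$ lie in $U=\operatorname{range}S$, and $\dot S$ is the unique symmetric solution with range in $U$. In an orthonormal eigenbasis of $S$ on $U$, with eigenvalues $\sigma_i>0$,
$$\dot S_{ij}=-\frac{\sigma_jp_iv_j+\sigma_iv_ip_j}{\sigma_i+\sigma_j}. \tag{4}$$

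The **box flow** is used when $D\subset[-1,1]^n$. It is (3) with $C=(I+S)^{-1}$ and
$$p=\frac{S^2a}{|CS^2a|+|SCS^2a|_\infty},\qquad q=Cp,\qquad v=\frac13\Big(\frac q{|q|}+S\xi\Big), \tag{5}$$
where $\xi$ is a signed coordinate vector with $\xi^\top Sq=|Sq|_\infty$. Its integrators store $x$ and $C$.

Define the potential by $\Phi(S)=\operatorname{tr}S$ for the ball flow and $\Phi(S)=3\ln\det(I+S)$ for the box flow.

**Lemma 3.** At any state with $Sa\ne0$, the derivatives along the vector field satisfy the following.

i) For the ball flow, $|\dot x|=\|\dot S\|_F=1$. For the box flow, $|\dot x|_\infty\le1$ and $\|\dot C\|_F\le1$.

ii) $\dot\Phi=-1$.

iii) Let $y$ be fixed with $e=x-y\in U$, and put $z=S^\dagger e$. Then
$$\frac{d}{dt}|z|^2=-2\beta\,(1-v^\top z),\qquad \beta=e^\top(S^\dagger)^2p, \tag{6}$$
and $\beta$ is a positive multiple of $a^\top e$.

*Proof.* For the ball flow, i) and ii) follow from $|w|=1$.

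For the box flow, $p=q+Sq$ and $|q|+|Sq|_\infty=1$. Thus $|p|_\infty\le1$. Since $\dot C=-C\dot SC$, equation (4) shows that, in the eigenbasis, $\dot C_{ij}$ is a convex combination of $q_i(Cv)_j$ and $(Cv)_iq_j$. Also $|Cv|\le(\|C\|+\|CS\|)/3\le2/3$. Therefore
$$\|\dot C\|_F^2\le2|q|^2|Cv|^2\le8/9.$$
By (4), $\dot S_{ii}=-p_iv_i$, and so
$$\dot\Phi=3\operatorname{tr}(C\dot S)=-3v^\top q=-(|q|+|Sq|_\infty)=-1.$$

For iii), work on $U$, where $P=S^2$ is invertible and $|z|^2=e^\top P^{-1}e$. By (3),
$$\frac{d}{dt}|z|^2=-2e^\top P^{-1}p-e^\top P^{-1}\dot PP^{-1}e=-2\beta+2\beta\,v^\top z.$$
In both flows $p=\gamma S^2a$ with $\gamma>0$. Since $e\in U$, this gives $\beta=\gamma a^\top e$. ∎

### B. Existence of trajectories

The vector field $F=(\dot x,\dot S)$ may be discontinuous, and the ellipsoid may become flat in finite time. We use the standard convexification of a discontinuous ODE, taken within the affine hull of the ellipsoid.

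The *stratum* of $(x,S)$ consists of all $(x',S')$ with $x'\in x+U$, $S'\succeq0$ and $\operatorname{range}S'=U$. It is an open subset of an affine space, and $F$ is tangent to it. Let $\mathcal F(x,S)$ be the convex hull of all limits of $F(x_k,S_k)$ as $(x_k,S_k)\to(x,S)$ within the stratum.

**Definition 3.** A *trajectory* is a locally Lipschitz curve $(x,S)$ on $[0,\infty)$ for which time splits into finitely many intervals $[t_j,t_{j+1})$ such that, on each interval, the curve stays in one stratum and satisfies $(\dot x,\dot S)\in\mathcal F(x,S)$ almost everywhere.

Where $F$ is continuous, this is a classical solution. All results below hold for *every* trajectory. Taking limits and convex combinations gives the following rule.

**(R)** Let $W$ be $C^1$ and $b$ continuous on a stratum. If the derivative of $W$ along $F$ is at most $b$ near a state, then so is its derivative along each element of $\mathcal F$ at that state.

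The upper bounds in Lemma 3 i) pass to $\mathcal F$ in the same way.

**Lemma 4.** For any map $a$ and any initial state, a trajectory exists. If (C1) holds and $x(0)\in D$, then $x(t)\in D$ for all $t$.

*Proof.* By (4), $F$ is bounded wherever $S$ is bounded. Thus, on each stratum, $\mathcal F$ is upper semicontinuous with nonempty compact convex values. Such an inclusion has a local solution, which extends for all time or until it leaves every compact subset of the stratum [17, §7].

By (R), $\Phi$ is nonincreasing, so $S$ and the velocity stay bounded. If the solution ends at a finite time, it therefore has a limit, and the limiting $S$ has smaller rank. Restart in the stratum of that limit. This happens at most $n$ times.

Outside $D$, the gradient of $W=\frac12\operatorname{dist}(x,D)^2$ is $a(x)$, and $-a^\top p\le0$. By (R), $W$ cannot increase while it is positive. Hence it stays zero. ∎

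### C. Enclosure and settling time

**Lemma 5.** Let $a$ be a cut field, $x(0)\in D$, $y\in X^*$ and $\rho\in[0,1]$. If $y\in x(t)+\rho S(t)B$ at $t=t_0$, then the same holds for all $t\ge t_0$.

*Proof.* The condition is closed in $(x,S)$, so it survives a drop in rank. It is enough to treat one stratum. There $e=x-y\in U$, and the condition reads $|z|\le\rho$.

By (C2) and $|p|\le\sqrt n$, the coefficient in (6) satisfies $0\le\beta\le K:=\sqrt n\,|(S^\dagger)^2e|$. Moreover $v^\top z\le h$, where
$$h=|z|\quad\text{(ball flow)},\qquad h=\tfrac13(|z|+|e|_\infty)\quad\text{(box flow)}.$$
The second bound uses $\xi^\top Sz=\xi^\top e$. Both $K$ and $h$ are continuous on the stratum. Thus (6) and (R) give, almost everywhere,
$$\frac d{dt}|z|^2\le2K(h-1)_+ .$$

For the box flow, Lemma 4 gives $|e|_\infty\le2$. In both cases, therefore, $(h-1)_+\le(|z|^2-1)_+$ along the trajectory. Gronwall's inequality shows that $|z|\le1$ persists. The right-hand side above is then zero, so $|z|$ is nonincreasing. ∎

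Lemmas 2–5 now yield the main result.

**Theorem 1.** Let $a$ be a cut field for $X^*$. Let $x(0)\in D\subset x(0)+RB$ and $S(0)=RI$. Along every trajectory, $x(t)$ stays in $D$ and equals one fixed point of $X^*$ for all $t\ge T$, as follows.

i) For the ball flow, $T=nR$. Throughout, $0\preceq S\preceq RI$, $|\dot x|\le1$ and $\|\dot S\|_F\le1$.

ii) For the box flow with $D\subset[-1,1]^n$, $T=3n\ln(1+R)$. Every entry of $x$ and $C$ lies in $[-1,1]$ and changes at rate at most 1. For $x(0)=0$ one may take $R=\sqrt n$.

In particular, with the cut field of Lemma 2, problem (1) is infeasible if $G(x(T))>0$, and $x(T)$ is an exact optimal solution otherwise.

*Proof.* The range and slew bounds follow from Lemmas 3 and 4, from $\dot S\preceq0$ in (2), and from $0\prec C\preceq I$.

Fix $y\in X^*$. By Lemma 5, $y\in x(t)+S(t)B$ for all $t$. Consider a time at which $x(t)\notin X^*$. Since $X^*$ is closed, every nearby state $(x',S')$ of the stratum has $x'\notin X^*$. It also has $x'-y\in U$. By (C2), $a(x')^\top(x'-y)>0$, so $S'a(x')\ne0$. Lemma 3 and (R) then give $\dot\Phi\le-1$ at almost every such time.

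Suppose that $x(t)\notin X^*$ on all of $[0,T]$. Since $T=\Phi(S(0))$, we get $\Phi(S(T))\le0$, and hence $S(T)=0$. The enclosure forces $x(T)=y$, a contradiction.

Thus $x(t_0)\in X^*$ for some $t_0\le T$. Lemma 5 with $y=x(t_0)$ and $\rho=0$ shows that $x$ never moves again. ∎

A projective change of variables handles an unbounded domain, much as homogenization does in [1], [18].

**Corollary 1.** Consider $\min\{f(u):G(u)\le0,\ u\in\mathbb R^n_+\}$. Suppose that it is infeasible or has a nonempty bounded optimal set. A ball flow with $R=1$ decides which case holds by time $n$, and in the second case returns an exact solution. No bound on the size of the solution is needed.

*Proof.* Let $\tau(x)=1-\mathbf 1^\top x$, $D=\{x\ge0:\tau(x)\ge0\}\subset B$ and $x(0)=0$. For $x\in D$ with $\tau(x)>0$, put $u(x)=x/\tau(x)$. Let $b$ be a subgradient at $u(x)$, of $G$ if $G(u(x))>0$ and of $f$ otherwise. Set
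$$a(x)=b+(b^\top u(x))\mathbf 1.$$
For every $y\in D$ with $\tau(y)>0$,
$$a(x)^\top(x-y)=\tau(y)\,b^\top(u(x)-u(y)).$$
For $x\in D$ with $\tau(x)=0$, set $a(x)=\mathbf 1$, so that $a(x)^\top(x-y)=\tau(y)>0$. Outside $D$ use (C1).

In the second case, the preimage of the optimal set under $u$ is compact. As in Lemma 2, $a$ is a cut field for it. By Theorem 1, $\tau(x(n))>0$ and $u(x(n))$ is optimal. In the infeasible case, Lemma 4 still gives $x(n)\in D$, so either $\tau(x(n))=0$ or $G(u(x(n)))>0$. ∎

## V. Ideal ODE to imperfect hardware

In this section, $H:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, with a minimizer $x^*\in B$ and minimum $H^*$.

**Remark 1.** This setting covers a feasible problem (1) with $D\subset B$ and with $f,G$ convex and 1-Lipschitz on $\mathbb R^n$. For $0<\eta\le1$, take
$$H=\tfrac14\big(\eta f+G_++2\operatorname{dist}(\cdot,D)\big).$$
Projection onto $D$ does not increase $H$, and $H^*\le\eta f^*/4$. Since $f^*-f(x)\le2+\operatorname{dist}(x,D)$, the bound $H(x)-H^*\le\eta^2/4$ implies $f(x)\le f^*+\eta$ and $G_+(x)+\operatorname{dist}(x,D)\le3\eta$.

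### A. Disturbances and a finite divider

Consider the disturbed ball flow, started at $x(0)=0$ and $S(0)=2I$:
$$\dot x=-w+d,\qquad\dot S=-ww^\top+\Delta,\qquad w=\frac{S^2a}{|S^2a|}. \tag{7}$$
The signals $d(t)$, $\Delta(t)=\Delta(t)^\top$ and $a(t)$ are measurable and otherwise arbitrary, subject to
$$|d|\le\delta,\quad\|\Delta\|\le\delta,\quad|a|\le1,\quad a^\top(x-x^*)\ge H(x)-H^*-\delta. \tag{8}$$
A subgradient taken anywhere within distance $\delta/2$ of $x$ satisfies (8). Noisy and slightly delayed probes are therefore allowed.

**Theorem 2.** Let $0<\varepsilon\le1$ and $\delta\le\varepsilon^2/(100n^{4/3})$. Suppose that an absolutely continuous solution of (7)–(8) has $|S^2a|\ge\varepsilon^2$ almost everywhere on $[0,t_1]$. Then $t_1<2.1n$, and on $[0,t_1]$,
$$S\succ0,\qquad H(x)-H^*\le|S^2a|^{1/2}+\delta.$$
Thus a circuit that halts when its divisor falls to $\varepsilon^2$ halts before time $2.1n$, with error at most $\varepsilon+\delta$.

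*Proof.* Work on $[0,t_2]$, where $t_2=\min(t_1,3n)$.

First, let $\lambda$ be the least eigenvalue of $S$, with unit eigenvector $u$. Since $w^\top u=\lambda^2a^\top u/|S^2a|$, we have almost everywhere
$$\dot\lambda=u^\top\dot Su\ge-\lambda^4/\varepsilon^4-\delta.$$
Put $\lambda_0=\varepsilon^{4/3}n^{-1/3}/5$. While $\lambda\in[\lambda_0,2\lambda_0]$, its total decrease is at most
$$3n\big(16\lambda_0^4/\varepsilon^4+\delta\big)\le\big(\tfrac{48}{125}+\tfrac{15}{100}\big)\lambda_0<\lambda_0.$$
As $\lambda(0)>2\lambda_0$, it follows that $\lambda>\lambda_0$ throughout.

Second, $z=S^{-1}(x-x^*)$ satisfies
$$\dot z=-(1-w^\top z)S^{-1}w+S^{-1}(d-\Delta z),$$
and $z^\top S^{-1}w=a^\top(x-x^*)/|S^2a|\ge-\delta/\varepsilon^2$. While $|z|\le1$, this gives
$$\frac d{dt}|z|^2\le\frac{4\delta}{\varepsilon^2}+\frac{4\delta}{\lambda_0}\le\frac{24n^{1/3}\delta}{\varepsilon^2}\le\frac{0.24}n.$$
Since $|z(0)|^2\le0.25$, we obtain $|z|^2\le0.97$ throughout. Consequently,
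$$H(x)-H^*-\delta\le a^\top Sz\le|Sa|\le|S^2a|^{1/2}.$$

Finally, $\operatorname{tr}\dot S\le-1+n\delta\le-0.99$, while $\operatorname{tr}S$ starts at $2n$ and stays positive. Hence $t_2<2.1n$, and so $t_1=t_2$. ∎

### B. A fixed loop delay

For a longer delay, the flow can be clocked. Start at $x=0$, $S=2I$. Read a subgradient $a$ of $H$ at $x$, and stop if $a=0$. Otherwise put
$$u=\frac{Sa}{|Sa|},\qquad v=\frac12\Big(u+\frac{Su}{|Su|}\Big),\qquad L=S(I-\theta uv^\top),$$
and update
$$x'=x-\theta Su,\qquad S'=(LL^\top)^{1/2}. \tag{9}$$

**Theorem 3.** Let $0<\varepsilon\le1/5$, let $N>100n^2\ln^2(2/\varepsilon)$ be an integer, and let $\theta=1/(5\sqrt N)$. In $N$ steps of (9), the probe travels at most $4n$ and visits a point with $H\le H^*+\varepsilon$. With unit probe speed and a delay $t_d$ per step, this takes time at most $4n+Nt_d$.

*Proof.* Expanding $\|S^{-1/2}(S'-S)\|_F^2\ge0$ gives
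$$2\operatorname{tr}S'\le\operatorname{tr}S+\operatorname{tr}(S^{-1}LL^\top)=2\operatorname{tr}S-2\theta u^\top Sv+\theta^2|v|^2u^\top Su.$$
We have $2u^\top Sv=u^\top Su+|Su|$ and $\theta|v|^2\le1$. Thus $|x'-x|=\theta|Su|\le2(\operatorname{tr}S-\operatorname{tr}S')$. Summing gives the bound $4n$.

Suppose that every visited point has $H>H^*+\varepsilon$. Take $y\in x^*+\varepsilon B$ and put $z=S^{-1}(x-y)$. Then $u^\top z\ge0$ at every step, and
$$|z'|=|L^{-1}(x'-y)|=|z-\beta\theta u|,\qquad\beta=\frac{1-v^\top z}{1-\theta v^\top u}.$$
If $|z|\le1$, then $0\le\beta\le4$, so $|z'|^2\le|z|^2+16\theta^2$. Initially $|z|^2\le9/25$, and $16N\theta^2=16/25$. By induction, the final ellipsoid contains $x^*+\varepsilon B$, so its matrix has determinant at least $\varepsilon^n$.

On the other hand, $u^\top v\ge1/2$ gives $\det S'\le e^{-\theta/2}\det S$. The final determinant is therefore at most $2^ne^{-\sqrt N/10}<\varepsilon^n$, a contradiction. ∎

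## VI. Examples

### A. The homogeneous Newton ODE

The construction below is in the spirit of the zigzagging central paths of [19].

**Proposition 1.** For every $N$ there is a $C^\infty$ convex $f$ on $\mathbb R^2$, with a nonempty bounded set of minimizers over $\mathbb R^2_+$, for which the ODE of [1], started at the all-ones vector, moves its first state a total distance of at least $N/2$.

*Proof.* For $j=0,\dots,N$, define
$$(u^j,b_j,\tau_j)=\begin{cases}\big((1,4^{-j}),\ (0,4^j),\ 1\big),&j\text{ even},\\ \big((2,4^{-j}),\ (-\tfrac14,4^j),\ \tfrac34\big),&j\text{ odd}.\end{cases}$$
Let $\ell_j(u)=\frac14+b_j^\top(u-u^j)$. This function is negative at $(1,0)$ and at every $u^i$ with $i>j$. Set $c_0=1$, and successively choose $c_j\in(0,c_{j-1}/2]$ with $c_j\ell_j(u^i)<c_i/4$ for all $i<j$. Then
$$f_0=\max\{0,\ u_1-3,\ c_0\ell_0,\dots,c_N\ell_N\}$$
equals $c_j\ell_j$ near $u^j$ and vanishes near $(1,0)$.

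Convolve $f_0$ with a symmetric mollifier of small support. The result $f\ge f_0$ is smooth and convex, with $\nabla f(u^j)=c_jb_j$ and $f(1,0)=0$. Its zero set in $\mathbb R^2_+$ is bounded.

The ODE of [1] keeps its residual equal to $\theta(t)$ times the initial residual, where $\theta$ decreases continuously from 1 to 0. Since $\nabla f(1,1)=(0,1)$, this means, with $u=x/\tau$,
$$\tau\nabla f(u)-s=\theta(-1,0),\qquad x^\top\nabla f(u)+\kappa=2\theta,\qquad x_is_i=\tau\kappa=\theta.$$
For each $\theta\in(0,1]$, this system has a unique positive solution [18, Thm. 2]. Substitution shows that at $\theta_j=c_j\tau_j^2$ the solution has $\tau=\tau_j$ and $x=\tau_ju^j$. The $\theta_j$ decrease strictly from $\theta_0=1$. Hence $x_1$ alternates $N$ times between $1$ and $3/2$. ∎

To settle by time $T_p$, that ODE needs slew rate at least $N/(2T_p)$. Corollary 1 solves the same problem in time 2 at unit slew rate.

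### B. LP, QP and monotone complementarity

For the ball flow, (C1) serves only to keep $x$ in $D$. The proof of the bound $nR$ needs just (C2) and a closed set $X^*$ that meets $x(0)+RB$.

Let $\phi$ be monotone and $\Lambda$-Lipschitz on $\mathbb R^n$, and let $X^*$ be the solution set of $x\ge0$, $\phi(x)\ge0$, $x^\top\phi(x)=0$. The optimality conditions of linear and convex quadratic programs have this form. For $0<\alpha<1/\Lambda$, use the direction of Solodov and Tseng [20]:
$$\bar x=(x-\alpha\phi(x))_+,\qquad a(x)=x-\bar x-\alpha(\phi(x)-\phi(\bar x)).$$
For $y\in X^*$, the projection inequality and monotonicity give $a^\top(\bar x-y)\ge0$. Hence $a^\top(x-y)\ge(1-\alpha\Lambda)|x-\bar x|^2$, which proves (C2).

This field is Lipschitz, so the trajectory is unique and piecewise classical. If a solution lies within distance $R$ of $x(0)$, the flow reaches an exact solution by time $nR$, whatever the value of $\alpha$.

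### C. Nested convex bodies

Let nonempty closed convex sets $RB\supset K_1\supset K_2\supset\cdots$ arrive one at a time. Start at $(0,RI)$. For each $K_j$, continue (2) from the present state, with $a$ a strictly separating vector outside $K_j$ and zero inside.

By Lemma 5 the ellipsoid always contains the current set, and by the proof of Theorem 1 the center reaches it. All movement is charged to $\operatorname{tr}S$, so the total is at most $nR$. This matches the Steiner-point bound of [11] using only a separation oracle and $O(n^2)$ stored numbers.

## VII. Conclusion: limitations and future work

Convex programming has an exact, data-independent analog certificate under range and slew limits. For local solvers on the unit box, the best certificate lies between $n$ and $3n\ln(1+\sqrt n)$.

**Discussion (1).** Multiplying the ODE by a gain turns this into a design rule. To certify a deadline $T_p$, slew rate $3n\ln(1+\sqrt n)/T_p$ is sufficient and $n/T_p$ is necessary. The certificate must depend on the number of variables, but it need not depend on conditioning or on the number of constraints.

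**Discussion (2).** Data independence does not require Newton's method. Apart from evaluating the cut field, the ball flow uses $n(n+3)/2$ integrators, two matrix–vector products, one outer product and one normalization. The box flow also needs linear solves.

**Limitations.** Exact settling uses ideal switching and an ideal divider, so Theorem 1 does not imply a strongly polynomial digital algorithm. Section V treats the ball flow only. Lemma 1 concerns local access and does not cover circuits wired to the coefficients of a structured problem. No simulation or hardware test is reported.

**Future work.** It remains open whether a comparably simple ODE removes the logarithm on the box, or attains time $O(\sqrt nR)$ on the ball.
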